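# How Slowly the Badoiu-Clarkson Algorithm Can Converge on a Fixed Compact Set

Claude

*Autonomous unpublished manuscript*

## Abstract

After $t$ steps, the Badoiu-Clarkson algorithm locates the center of the smallest enclosing ball with relative error at most $1/\sqrt t$. On each finite set the error is even $O(1/t)$. We show that on compact sets in three or more dimensions the improvement can shrink to a power of $\log t$. Let $p_d$ be the supremum of all $p>0$ such that, on some compact subset of $\mathbb R^d$, the error exceeds a positive constant times $t^{-1/2}(\log t)^{-1/p}$ at every step $t\ge2$. We prove that $p_3=2$ and $p_d=\Theta(d^2)$. The upper bound follows from an estimate that is uniform over all compact sets, finite ones included. The exact value of $p_d$ for $d\ge4$ remains open.

**Key words:** computational geometry, smallest enclosing ball, lower bounds, herding

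## 1. Introduction

The smallest enclosing ball (SEB) of a set $S\subset\mathbb R^d$ can be approximated with furthest-point queries alone. The algorithm of Badoiu and Clarkson [3] does so, and therefore applies to curves, discs and convex bodies as well as to point clouds. The relative error $e_t$ of its center is at most $1/\sqrt t$.

Martinetz, Madany Mamlouk and Mota [11] proved $e_t\le u(S)/t$ for finite $S$. They conjectured $u(S)\le\sqrt{2d}$ and announced an extension from points to balls. Binder and Martinetz [5] showed that $u(S)$ is unbounded for $d\ge3$. Each of their sets is finite, however, and so still has rate $1/t$.

For points on the sphere of the SEB, the algorithm is an instance of herding [2], and its $1/t$ rate is a form of the perceptron cycling theorem [6]. The quantitative versions of that theorem in [1, 9] also concern finite sets. In infinite dimension, herding can fail to have rate $1/t$ [8].

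We ask how much faster than $1/\sqrt t$ the center must converge on one fixed compact set in $\mathbb R^d$. We prove that always $e_t=o(1/\sqrt t)$, and that the exponent defined in the abstract satisfies

$$2\le p_d\le\frac{(d-2)(d+1)}2\quad(d\ge3),\qquad p_d\ge\Big\lfloor\frac{(d-7)^2}4\Big\rfloor\quad(d\ge9).$$

We also show that three discs and a point in $\mathbb R^3$ can give a rate of exactly $t^{-2/3}$. All these lower bounds concern the center, not the radius.

## 2. The algorithm on compact sets

Let $S$ be compact, and let its SEB have center $c$ and radius $R>0$. Starting from $c_0$, the algorithm picks a point $x_t\in S$ furthest from $c_t$, with ties broken arbitrarily, and sets

$$c_{t+1}=c_t+\frac{x_t-c_t}{t+1}.$$

We put $e_t=|c_t-c|/R$ and use coordinates with $c=0$ and $R=1$. We allow any $c_0$, since the customary start at the origin is recovered by translating $S$.

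As in [11], let $u_t=tc_t$, so that $u_0=0$ and $u_{t+1}=u_t+x_t$. Put $\delta(x)=(1-|x|^2)/2$ and $\delta_t=\delta(x_t)$. Then $x_t$ minimizes the *score* $u_t\cdot x+t\delta(x)$ over $S$. If $-h_t$ denotes the minimum, then

$$u_t\cdot x_s+t\delta_s\ge-h_t\quad\text{for all }s,t,\text{ with equality for }s=t.\tag{1}$$

Every closed half-space containing $0$ contains a unit vector of $S$, so $h_t\ge0$. Summing the identity $|u_{t+1}|^2-|u_t|^2=1-2h_t-2(t+1)\delta_t$ gives

$$|u_T|^2\le T,\qquad\sum_{s<T}(s+1)\delta_s\le T/2.\tag{2}$$

The first lemma adapts an argument of Beretta, Cesari, Colomboni and Paudice [4] for the subgradient method with constant steps.

**Lemma 1** *For every $T$, $h_T\le2d+2$.*

**Proof** We have $h_0=0$ and $h_{t+1}\le h_t+1$. For $t\le s$, (1) gives $(u_s-u_t)\cdot x_s\le h_t-h_s$, hence

$$|u_{s+1}-u_t|^2-|u_s-u_t|^2\le1-2(h_s-h_t).$$

Suppose $h_T>2d+2$. For $0\le j\le d+1$, let $t_j$ be the last time before $T$ with $h_{t_j}\le2j$, and let $v_j=u_{t_j}-u_T$. Then $h_s\ge h_{t_j}>2j-1$ for $t_j\le s<T$. Sum the inequality over these $s$, once with $t=t_j$ and once with $t=t_i$, $i<j$. This yields

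$$|v_j|^2\le T-t_j,\qquad|v_i|^2-|v_i-v_j|^2<-(T-t_j).$$

Thus $v_i\cdot v_j<0$. But $\mathbb R^d$ does not contain $d+2$ pairwise obtuse vectors. ∎

### 2.1. A logarithmic gain

We now bound the number of time scales on which $1/\sqrt t$ can be nearly attained. In this subsection, implied constants depend only on $d$. We begin with a packing estimate, which uses the covering idea of Dudley [7].

**Lemma 2** *Let $1\le r\le d$ and $0<\gamma<1/2$, and let $K:\mathbb R^r\to\mathbb R^d$ be linear with $\|K\|\le1$. Let $f_a(\xi)=w_a\cdot\xi+\tau_a|K\xi|$, where $|w_a|\le1$ and $0\le\tau_a\le1$. Suppose that $\xi_1,\dots,\xi_n$ lie on the boundary of $[-1,1]^r$ and that $f_a(\xi_b)\ge f_a(\xi_a)+\gamma$ for $a<b$. Then $n=O(\gamma^{-r/2}\log^2(1/\gamma))$. If $r=1$, then $n\le2$.*

**Proof** The points are distinct, which settles $r=1$. In general, replace $|K\xi|$ by $\phi(\xi)=(|K\xi|^2+\gamma^2/4)^{1/2}$. A margin of $\gamma/2$ remains.

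Split the points into $O(\log(1/\gamma))$ classes, each lying on one facet of the cube and satisfying $\lambda\le\phi\le2\lambda$ for some $\lambda$. On the hyperplane of that facet use the Euclidean norm $|\Delta|_*^2=|\Delta|^2+|K\Delta|^2/\lambda$, in which the class has diameter $O(1)$.

For $a<b$ in the class, put $\Delta=\xi_b-\xi_a$. Since $\phi(\xi_b)-\phi(\xi_a)\le(\phi(\xi_b)^2-\phi(\xi_a)^2)/(2\phi(\xi_a))$, we obtain

$$\langle q_a,\Delta\rangle_*+|\Delta|_*^2/2\ge\gamma/2,$$

where $q_a$ is independent of $b$ and $|q_a|_*\le2$. Multiply $q_a$ by a factor in $[1/4,1/2]$ to make its length zero or a power of two. Then

$$\langle q_a,\Delta\rangle_*+|\Delta|_*^2/4\ge\gamma/8.$$

After another split into $O(\log(1/\gamma))$ classes, all $|q_a|_*$ are within $\sqrt\gamma$ of one number $\rho\le1$.

Cover the points $\xi_a-q_a$ by $O(\gamma^{-(r-1)/2})$ balls of radius $\sqrt\gamma/4$. If $a<b$ belong to the ball with center $o$, then

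$$\tfrac12|\xi_b-o|_*^2-\tfrac12|\xi_a-o|_*^2\ge\frac\gamma8+\frac{|\Delta|_*^2}4-\frac{\sqrt\gamma\,|\Delta|_*}4\ge\frac\gamma{16}.$$

All these distances from $o$ equal $\rho+O(\sqrt\gamma)$. Each ball therefore accounts for $O(\gamma^{-1/2})$ indices. ∎

Next we measure points against the past iterates, using the nondecreasing family of norms

$$\|x\|_T=\max\{|x|,\ \max_{t\le T}|u_t\cdot x|\},\qquad T\ge1.$$

By John's theorem [10], there is a matrix $G(T)$ with $\|x\|_T\le|G(T)x|\le\sqrt d\,\|x\|_T$. We may take $G(T)=\operatorname{diag}(\alpha_i(T))\,Q(T)$, where $Q(T)$ is orthogonal and $1\le\alpha_1\le\dots\le\alpha_d\le\sqrt{dT}$. For $t\le T\le T'$,

$$|G(T)^{-\top}u_t|\le1,\qquad\|G(T)G(T')^{-1}\|\le\sqrt d,\qquad\alpha_i(T)\le\sqrt d\,\alpha_i(T').\tag{3}$$

Fix a sufficiently small $\theta>0$, and put $\epsilon=\theta^3$ and $\Lambda=\log(1/\theta)$. Call $T\ge1$ *slow* if $|u_T|^2\ge\theta T$. With $T_-=\lfloor\theta T/2\rfloor$, we have

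$$\sum_{T_-\le s<T}|G(T)x_s|=O(\Lambda T).\tag{4}$$

To see this, choose among $u_0,\dots,u_T$ a basis of their span with maximal volume. By Cramer's rule, $\|x\|_T$ is at most $|x|$ plus the sum of $|u_t\cdot x|$ over this basis. By (1), $|u_t\cdot x_s|\le u_t\cdot x_s+2h_t+2T\delta_s$. The first term telescopes to at most $2T$, and Lemma 1 bounds the second. Finally, (2) shows that $\sum\delta_s\le1$ on every dyadic range of $s+1$. This proves (4).

**Lemma 3** *Partition $\{1,\dots,d\}$ into $I$ and $J$, and let $r=|I|$. Let $T_0,\dots,T_{n+1}$ be slow times with $T_a\le\epsilon^3T_{a+1}$, and write $\alpha_i^a=\alpha_i(T_a)$. Suppose that, for all $a<b$,*

$$\alpha_i^a\asymp\alpha_i^b\quad(i\in I),\qquad\alpha_i^a\le\epsilon\alpha_i^b\quad(i\in J).$$

*Then $n=O(1)$ if $r\in\{0,1,d\}$, and $n=O((\Lambda/\theta)^{r/2}\Lambda^2)$ otherwise.*

**Proof** Assume $n\ge1$. The indices $a,b$ now range over $1,\dots,n$, and $\approx$ means equality up to $O(\epsilon)$. Put $G_a=G(T_a)$ and $L_{ab}=G_aG_b^{-1}$ for $a\le b$. By (3), the matrices $L_{ab}$ are bounded. Their entries are $\alpha_i^ao_{ij}/\alpha_j^b$, where $(o_{ij})$ is orthogonal.

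*1) Triangular form.* Cut $\{1,\dots,d\}$ into *blocks*, the maximal intervals contained in $I$ or in $J$. If $i$ lies in an earlier block than $j$, then

$$\alpha_i^a=O(\epsilon\alpha_j^b)\quad\text{for all }a,b.\tag{5}$$

It suffices to check this at a block boundary. If $i\in I$ and $j\in J$, use $\alpha_i^a\asymp\alpha_i^0\le\alpha_j^0\le\epsilon\alpha_j^b$. If $i\in J$ and $j\in I$, use $\alpha_i^a\le\epsilon\alpha_j^{n+1}\asymp\epsilon\alpha_j^b$.

Hence, up to $O(\epsilon)$, the matrix $L_{ab}$ is block lower triangular and $(o_{ij})$ is block upper triangular. The diagonal blocks of $(o_{ij})$ therefore have determinant $\approx\pm1$. So the diagonal $I$-blocks of $L_{ab}$ have $|\det|\asymp1$. For $a<b$, its diagonal $J$-blocks are strictly lower triangular up to $O(\epsilon)$, because $\alpha_i^a/\alpha_j^b\le\epsilon$ when $i\in J$ and $j\ge i$.

*2) Reduction to rank $r$.* Let $E:\mathbb R^I\to\mathbb R^d$ be the coordinate inclusion. By 1), $H=E^\top L_{1n}E$ has a bounded inverse. Define the bounded matrices

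$$V_a=L_{an}E,\qquad W_a=H^{-1}E^\top L_{1a},\qquad\Pi_a=\mathrm{Id}-V_aW_a.$$

Since $W_aV_a=\mathrm{Id}$, each $\Pi_a$ is a projection. Moreover, $L_{ab}\Pi_b=L_{ab}-V_aW_b=\Pi_aL_{ab}$.

Up to $O(\epsilon)$, the matrix $\Pi_a$ is block lower triangular. Multiplying diagonal blocks and using $L_{1n}=L_{1a}L_{an}$ shows that its diagonal blocks are $\approx0$ on $I$ and $\approx\mathrm{Id}$ on $J$. Thus $L_{a,a+1}\Pi_{a+1}$ is strictly lower triangular up to $O(\epsilon)$. The product of $d$ consecutive such matrices is $L_{a,a+d}\Pi_{a+d}\approx0$. Multiplying by $L_{a+d,b}$ gives

$$L_{ab}\approx V_aW_b\qquad(b\ge a+d).\tag{6}$$

*3) A step that builds up the error.* Fix $a$, put $T=T_a$, and use the orthonormal coordinates given by $Q(T)$. All sums run over $T_-\le s<T$. Let

$$M_{ij}=\sum_s(G_a^{-\top}u_s)_i\,(G_ax_s)_j.$$

By (3) and (4), $M_{ij}=O(\Lambda T)$. Telescoping the products of coordinates $u_s^iu_s^j$ gives

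$$\frac{\alpha_i^a}{\alpha_j^a}M_{ij}+\frac{\alpha_j^a}{\alpha_i^a}M_{ji}=u_T^iu_T^j-u_{T_-}^iu_{T_-}^j-\sum_sx_s^ix_s^j=O(T).$$

By (5), $M_{ij}=O(\epsilon\Lambda T)$ whenever $i$ lies in a later block than $j$.

For $i\in J$ we have $\alpha_i^a\ge1/\epsilon$, so $\sum_s(x_s^i)^2=O(\epsilon\Lambda T)$ by (4). For $i\in I$ we have $(u_T^i)^2\le(\alpha_i^a)^2=O(T_0)=O(\epsilon T)$. Since $|u_T|^2\ge\theta T$ and $|u_{T_-}|^2\le\theta T/2$, it follows that

$$\sum_sG_a^{-\top}u_s\cdot\Pi_aG_ax_s=\sum_{i\in J}M_{ii}+O(\epsilon\Lambda T)\ge\theta T/8.$$

Compare this with (4). For a suitable $\gamma\asymp\theta/\Lambda$, there is a time $s_a\in[T_-,T)$ such that $v_a=G_a^{-\top}u_{s_a}$ and $z_a=G_ax_{s_a}$ satisfy

$$v_a\cdot\Pi_az_a>\gamma|z_a|.\tag{7}$$

This is impossible for $r=d$, where $\Pi_a=0$. It is also impossible for $r=0$, where the left side is $u_{s_a}\cdot x_{s_a}\le0$.

*4) Packing.* We have $s_a\ge\epsilon^{-2}T_{a-1}$, and (1) gives $s_a\delta_{s_a}\le\min\{\sqrt{s_a},|z_a|\}$. Hence $|x_{s_a}|\approx1$ and $|z_a|\ge1/2$, and $s_a\delta_{s_b}\le\epsilon|z_b|$ for $a<b$. Put

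$$K=G_n^{-1}E,\qquad\xi_a=W_az_a,\qquad f_a(\xi)=v_a\cdot V_a\xi+h_{s_a}|K\xi|.$$

Then $\|K\|\le1$ and $x_{s_a}-K\xi_a=G_a^{-1}\Pi_az_a$. For each $i$, either $1/\alpha_i^a=O(\epsilon)$, or $i$ lies in an initial $I$-block and row $i$ of $\Pi_a$ is $O(\epsilon)$. Thus $|K\xi_a|=1+O(\epsilon|z_a|)$. Now (1), (6), (7) and Lemma 1 give

$$f_a(\xi_a)\le-\gamma|z_a|/2,\qquad f_a(\xi_b)\ge-O(\epsilon|z_b|)\quad(b\ge a+d).$$

The coefficients of $f_a$ are bounded, so $|\xi_a|$ lies between $\Omega(\gamma|z_a|)$ and $O(|z_a|)$. Rescale each $\xi_a$ to the boundary of the cube. The two bounds become $-\Omega(\gamma)$ and $-O(\epsilon/\gamma)$, which differ by $\Omega(\gamma)$. Divide the $f_a$ by a constant and apply Lemma 2 to every $d$-th index. ∎

We call the intervals $[2^k,2^{k+1})$, $k\ge0$, *octaves*.

**Theorem 1** *For every $d\ge3$ there is a constant $C$ with the following property. For every compact $S\subset\mathbb R^d$, every run of the algorithm and every $0<\eta\le1/4$, the number of octaves containing a step with $e_t\ge\eta/\sqrt t$ is at most*

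$$C\,\eta^{-(d-2)(d+1)/2}\log^C(1/\eta).$$

*In particular, $e_t=o(1/\sqrt t)$ and $p_d\le(d-2)(d+1)/2$.*

**Proof** We may assume that $\theta=\eta^2$ is small. At the cost of a factor $O(\Lambda)$, it suffices to bound the size of a finite set $\mathcal T$ of slow times whose consecutive ratios are at least $\epsilon^{-3}$.

Call a subset of $\mathcal T$ *$J$-spread* if $\alpha_i(T)\le\epsilon\alpha_i(T')$ for all $i\in J$ and all its members $T<T'$. Let $n_r$ be the largest size of a $J$-spread subset with $|J|=d-r$. Then $n_d=|\mathcal T|$, and $n_0=O(1)$ by Lemma 3.

The labels $\ell_i(T)=\lfloor\log_2\max_{T'\le T}\alpha_i(T')\rfloor$ are nondecreasing, and $\alpha_i(T)\asymp2^{\ell_i(T)}$ by (3). Consider a $J$-spread set with $|J|=d-r$, and let $i\notin J$. Thinning out the values of $\ell_i$ by a factor $O(\Lambda)$ produces a $(J\cup\{i\})$-spread set. So $\ell_i$ takes $O(\Lambda n_{r-1})$ values. By monotonicity, the same holds for the vector $(\ell_i)_{i\notin J}$.

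Lemma 3 bounds the number of times that share this vector. Multiplying over $r$ gives

$$n_d\le\Lambda^{O(1)}\prod_{r=2}^{d-1}\eta^{-r},$$

which is the stated estimate.

The count is finite for every $\eta$, so $e_t=o(1/\sqrt t)$. If $e_t=\Omega(t^{-1/2}(\log t)^{-1/p})$ at every step, then $\Omega(\eta^{-p})$ octaves are counted. This forces $p\le(d-2)(d+1)/2$. ∎

## 3. Slow instances

In the sets below, the algorithm repeats an almost closed cycle of steps, and the gap accumulates in one coordinate. A drift of this kind also drives the lower bound in [4]. The difficulty is to sustain it forever on one set: the points intended for later times are present from the start and must not be chosen early.

### 3.1. Three dimensions

Write $\mathbb R^3=\mathbb C\times\mathbb R$. Put $\omega=e^{2\pi\mathrm i/3}$ and $w=1/(\omega-1)=-\frac12-\mathrm i\kappa$, where $\kappa=1/\sqrt{12}$. Let $\beta:[0,\sigma]\to[0,\infty)$ be $2$-Lipschitz with $\beta(0)=0$, and put $a(s)=\sqrt{1-\beta(s)^2}\,e^{\mathrm is}$.

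Let $S$ consist of the three arcs $(\omega^ja(s),\beta(s))$ and the point $x_0=(\omega w,\frac12)$. Its SEB is the unit ball. Place $c_0$ far down the vertical axis, so that $x_0$ is chosen first. Write $u_t=(\omega^tw+\zeta_t,y_t)$. Then $\zeta_1=0$, and $y_t$ is nondecreasing from $y_1=\frac12$.

**Lemma 4** *If $\sigma$ is below an absolute constant, then for all $t\ge1$ we have $\zeta_t=O(\sigma)$ and $x_t=(\omega^ta(s_t),\beta(s_t))$ for some $s_t$.*

**Proof** Suppose $|\zeta_t|\le1/20$. The point $(\omega^t,0)$ has score at most $-\frac12+\frac1{20}$. The other two arcs and $x_0$ have scores at least $-\frac13-\frac1{20}$. So $x_t$ has the stated form, and $\zeta_{t+1}-\zeta_t=\omega^t(a(s_t)-1)=O(\sigma)$.

Since $a(s)-a(s')=(\mathrm i+O(\sigma))(s-s')$, minimality of the score gives

$$y_t(\beta(s_t)-\beta(s))\le(\kappa-\zeta_t\cdot\mathrm i\omega^t+O(\sigma))(s_t-s)\quad\text{for all }s.\tag{8}$$

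Let $j,k$ range over $t,t+1,t+2$. Put $g_j=\zeta_t\cdot\mathrm i\omega^j$ and $\rho=\max|s_j-s_k|$. Apply (8) at times $j$ and $k$, noting that $y_j/y_k=1+O(\sigma)$. It shows that $s_j>s_k$ implies $g_j\le g_k+O(\sigma)$. Thus

$$(s_j-s_k)(g_j-g_k)\le-|s_j-s_k|\,|g_j-g_k|+O(\sigma\rho).$$

At least two of the three pairs have $|s_j-s_k|\ge\rho/2$, and at least two have $|g_j-g_k|\ge3|\zeta_t|/4$. So some pair has both properties. Since $\sum g_j=0$ and $\zeta_{t+3}-\zeta_t=\sum\mathrm i\omega^js_j+O(\sigma\rho)$, we obtain

$$|\zeta_{t+3}|^2-|\zeta_t|^2=\tfrac23\sum_{j<k}(s_j-s_k)(g_j-g_k)+O(\sigma\rho)\le\rho\big(O(\sigma)-|\zeta_t|/4\big).$$

Hence $|\zeta_t|$ can grow over three steps only when it is $O(\sigma)$. The claim follows by induction. ∎

**Theorem 2** *The following hold under any tie-breaking.*

*a) For every $0<p<2$, some compact $S\subset\mathbb R^3$ has $e_t=\Omega(t^{-1/2}(\log t)^{-1/p})$ at all steps $t\ge2$. Hence $p_3=2$.*

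*b) For every positive sequence $\eta_t\to0$, some compact $S\subset\mathbb R^3$ has $e_t\ge\eta_t/\sqrt t$ infinitely often.*

**Proof** Take positive numbers $\theta_0,\theta_1,\dots$ with a small sum $\sigma$, and put $\sigma_k=\sum_{j\ge k}\theta_j$. Give $\beta$ the slope $2^{-k-2}$ on $[\sigma_{k+1},\sigma_k]$.

Suppose $y_t\le2^k$. Since $\kappa>1/4$, inequality (8) with $s=\sigma_k$ forces $s_t\ge\sigma_k$. Hence $y_{t+1}-y_t\ge\theta_k2^{-k-2}$. At time $t_k=1+\lceil4^{k+1}/\theta_k\rceil$ we therefore have $y_{t_k}\ge2^k$, and

$$\sqrt{t_k}\,e_{t_k}\ge\sqrt{\theta_k}/3.\tag{9}$$

For a), take $\theta_k$ proportional to $(k+1)^{-2/p}$. Then $t_{k+1}=O(t_k)$ and $\log t_k\asymp k+1$. Monotonicity of $y_t$ extends (9) to all times, up to a constant. Theorem 1 supplies $p_3\le2$.

For b), take $\theta_k=9\sup_{t\ge4^k}\eta_t^2$ on a sufficiently sparse infinite set of indices, and make the other $\theta_k$ very small. ∎

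Taking $\theta_k=9\eta^2$ for $\Theta(\eta^{-2})$ indices in (9) shows that, for $d=3$, the count in Theorem 1 is sharp up to its logarithmic factor.

*Example.* For a small fixed $\rho>0$, consider the circle on the unit sphere given by

$$\cos\rho\,(\cos\rho,0,\sin\rho)+\sin\rho\,(\cos\phi\sin\rho,\ \sin\phi,\ -\cos\phi\cos\rho).$$

Let $S$ consist of the disc it bounds, the rotations of that disc by $\omega$ and $\omega^2$, and $x_0$. The arcs $0\le\phi\le\pi/4$ satisfy the hypotheses of Lemma 4.

Along the run on these arcs, the furthest point of all of $S$ lies on the circle rotated by $\omega^t$, at

$$\tan\phi=\frac{\kappa+O(\rho)}{y_t\cos\rho+O(\rho)},\qquad0<\phi<\pi/4.$$

So the run on $S$ is the same. The chosen point has height $\sin\rho\cos\rho\,(1-\cos\phi)\asymp y_t^{-2}$. Consequently $y_t\asymp t^{1/3}$ and $e_t\asymp t^{-2/3}$. The extension to balls announced in [11] therefore cannot include lower-dimensional balls.

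### 3.2. Higher dimensions

On a sphere of dimension $m$, about $\theta^{-m/2}$ directions can be told apart by a score difference $\theta$. We use these directions as the digits of a counter with $l$ places. One extra coordinate per place allows a digit to be reused after a carry. Thus $l+m+O(1)$ dimensions support about $\theta^{-lm/2}$ time scales.

**Theorem 3** *Let $d\ge9$ and $0<p<\lfloor(d-7)^2/4\rfloor$. There is a compact $S\subset\mathbb R^d$ on which the algorithm meets no ties and $e_t=\Omega(t^{-1/2}(\log t)^{-1/p})$ at all steps $t\ge2$.*

**Proof** We first prescribe a run and then verify that the algorithm follows it.

*1) Parameters.* Choose $l,m\ge1$ with $l+m=d-7$ and $p<lm$. There are unit vectors $a_1,a_2,\dots\in\mathbb R^{m+1}$ with

$$|a_n-a_{n'}|=\Omega(n^{-l/p})\quad\text{for all }n'\ne n.\tag{10}$$

Indeed, $\sum n^{-lm/p}<\infty$, so each vector can be chosen outside caps of these radii around its predecessors.

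Put $L=6l+3$. Choose a small $\lambda>0$, then a much smaller $\theta>0$, and then an integer $D\ge\theta^{-2}$ with $D\equiv1\pmod L$. Until part 4), implied constants are independent of $\theta$, $D$ and time.

List the tuples $(n_1,\dots,n_l)$ with $1\le n_i\le n_1$ in lexicographic order. The $k$-th tuple, $k\ge0$, gives the *digits* $n_i(k)$ of *stage* $k$. This stage consists of the times $D^k\le t<D^{k+1}$. Put

$$\theta_k=\theta\,n_1(k)^{-2l/p}\asymp\theta(k+1)^{-2/p}.$$

These numbers are nonincreasing, with $\theta_{k+1}\asymp\theta_k$ and $4^kD^{-k-1}\le\theta\theta_k$.

Let $Y_i(0)=1/(2l)$. Let $Y_i(k+1)=2Y_i(k)$ if one of the first $i$ digits changes between stages $k$ and $k+1$, and let $Y_i(k+1)=Y_i(k)$ otherwise. In particular, $Y_l(k)=2^k/(2l)$. Put

$$\sigma_i(k)=12^{-i}\theta_k/Y_i(k),\qquad b_k=\sigma_l(k)/L.$$

*2) The points.* Stage $k$ repeats a cycle of steps $x_{k,0},\dots,x_{k,L-1}$. We define them in six groups of coordinates, of total dimension $l+m+7$. Components that are not specified are zero.

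- **Phase** (dimension 2). Step $j$ is $\sqrt{1-9\lambda^2}\,e^{\mathrm ij\phi}$, where $\phi=\pi-\pi/L$. The component of $u_t$ before this step is $P_j=\sqrt{1-9\lambda^2}\,e^{\mathrm ij\phi}/(e^{\mathrm i\phi}-1)$.
- **Parity** (dimension 1). Step $j$ is $(-1)^k\lambda(s_{j+1}-s_j)$, where $s_0=s_L=0$ and $s_j=(-1)^j$ otherwise.
- **Digits** (dimension $m+1$). For $1\le i\le l$, step $2i-1$ is $-\lambda a_{n_i(k)}$ and step $2i$ is $\lambda a_{n_i(k)}$.
- **Reservoirs** $y_1,\dots,y_l$. Every step subtracts $b_k$ from $y_l$. For $1\le i\le l$, step $2i$ also adds $\sigma_i(k)$ to $y_i$ and, if $i>1$, subtracts $\sigma_{i-1}(k)$ from $y_{i-1}$. These changes cancel over a cycle. In addition, step $1$ adds the *growth term* $L(Y_i(k+1)-Y_i(k))/(D^{k+1}-D^k)$ to each $y_i$.
- **Drift** $z$. Step $1$ adds $\sqrt{\theta_k}\,D^{-k/2-1}$.
- **Padding** (dimension 2). It fixes the lengths of the steps and is defined below.

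The first point $x_0=u_1$ has phase $P_0$, reservoirs $Y_i(0)$ and $z=1/2$. Since $|P_0|^2\le1/3$, it lies inside the unit ball. Throughout stage $k$, the coordinates of $u_t$ satisfy

$$Y_i(k)/2\le y_i\le3Y_i(k),\qquad\tfrac12\le z\le\tfrac12+O(\sqrt{\theta_k}\,D^{k/2}).\tag{11}$$

The growth and drift terms thus contribute nonnegatively to every score. For a point of the current stage they contribute $O(\theta\theta_k)$.

At the beginnings of cycles, $y_l/t$ is strictly decreasing. For $k\ge1$, choose $\gamma_k$ strictly between its values at times $D^k-L$ and $D^k$. Then $\gamma_k\asymp(2/D)^k$. Since $b_{k+1}\le b_k/2$, we have

$$\Delta_k:=\sum_{\nu>k}(b_{\nu-1}-b_\nu)\gamma_\nu\asymp\theta_kD^{-k-1}.$$

We choose the padding so that $\delta(x_{k,j})=\Delta_k$. The required squared lengths are $r_j+O(\theta\theta_k)$, where $r_j\in[4\lambda^2,8\lambda^2]$ is independent of $k$.

Divide these lengths into three consecutive groups of $L/3$. The three sums are the sides of a nondegenerate triangle. Let the padding steps go once around it counterclockwise, starting at $0$ along the first axis. The padding then closes in every cycle and depends smoothly on the lengths. So the padding vectors of $x_{k,j}$ and $x_{k',j}$ differ by $O(\theta\theta_{\min\{k,k'\}})$.

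Let $S$ be the closure of all these points. Place $c_0$ far down the $z$-axis, so that $x_0$ is chosen first.

*3) Verification.* Consider a time $t$ at which $x_{k,j}$ is due, and a competitor $x_{k',j'}$. Call the contribution of the reservoirs, the drift and $t\Delta_{k'}$ the *slow part* of its score.

For $x_{k,j}$ the slow part is $O(\theta_k)$. For $k'\ge k-1$ it is at least $-O(\theta_k)$. For $k'\le k-2$ it is at least

$$\Omega(D^{k-k'-1}\theta_{k'})-O(2^{k-k'}\theta_{k'})=\Omega(D\theta_{k'}).\tag{12}$$

We distinguish four cases.

a) *$j'\ne j$.* The phase contributes

$$-(1-9\lambda^2)\,\frac{\cos(\pi/(2L)+(j-j')\phi)}{2\cos(\pi/(2L))}.$$

As $e^{\mathrm i\phi}$ is a primitive $L$-th root of unity, this is minimal only at $j'=j$, with a margin bounded below in terms of $L$. The other groups can offset only a constant times $L\lambda^2$, plus $O(\theta)$. So the competitor loses. So does $x_0$: its score is at least $-1/3$, while that of $x_{k,j}$ is close to $-1/2$.

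b) *$j'=j=0$.* The parity, digit and padding components of $u_t$ vanish. Up to a common term, the score is $F(k')=t\Delta_{k'}-b_{k'}y_l$. We have

$$F(\nu)-F(\nu-1)=(b_{\nu-1}-b_\nu)(y_l-t\gamma_\nu).$$

This is negative for $\nu\le k$ and positive for $\nu>k$. Hence $k$ is the unique minimizer.

c) *$j'=j\ne0$, and $k'-k$ is odd or negative.* The digit coordinates never favor the competitor. If $k'-k$ is odd, the parity coordinate costs it at least $2\lambda^2$, because $s_j(s_{j+1}-s_j)\le-1$. This outweighs the remaining $O(\theta)$. Otherwise $k'\le k-2$, the parity contributions agree, and (12) outweighs the remaining $O(\theta_{k'})$.

d) *$j'=j\ne0$, and $k'-k\ge2$ is even.* Comparison with the beginning of the current cycle gives $t\gamma_{k+1}\le y_l+O(\theta)$. Also $t\Delta_{k+1}=O(\theta_k/D)$. Hence

$$F(k')-F(k)\ge(b_{k+1}-b_{k+2})y_l-O(\theta\theta_k)=\Omega(\theta_k).$$

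This outweighs the padding, growth and drift terms. Further terms occur only when $j=2i$ with $i\le l$. They add the following amount to the competitor's excess score:

$$\frac{\lambda^2}2|a_{n_i(k)}-a_{n_i(k')}|^2+y_{i-1}\big(\sigma_{i-1}(k)-\sigma_{i-1}(k')\big)-y_i\big(\sigma_i(k)-\sigma_i(k')\big).\tag{13}$$

The middle term is absent for $i=1$. The first two terms are nonnegative, and by (11) the subtracted term is at most $3\cdot12^{-i}\theta_k$. There are three possibilities.

- If the first $i$ digits of the two stages agree, all terms vanish.
- If the first $i-1$ digits do not all agree, then $\sigma_{i-1}(k')\le\sigma_{i-1}(k)/2$. The middle term is then at least $12^{1-i}\theta_k/4=3\cdot12^{-i}\theta_k$.
- Otherwise $n_i(k)\ne n_i(k')$. By (10) and $n_i\le n_1$, the first term is $\Omega(\theta_k/\theta)$.

Thus (13) is nonnegative, and the competitor loses.

For fixed $t$, all these margins stay away from zero as $k'\to\infty$. The limit points of $S$ therefore lose as well.

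*4) The error.* By (11), $u_t=o(t)$. Since the algorithm converges to the center, $c=0$, and therefore $R=1$. Stage $k-1$ adds $\Theta(\sqrt{\theta_{k-1}}\,D^{(k-1)/2})$ to $z$. Allowing constants to depend on $S$, we obtain throughout stage $k$

$$te_t\ge z=\Omega(\sqrt{\theta_kt})=\Omega\big(\sqrt t\,(\log t)^{-1/p}\big).\qquad∎$$

Finite sets inherit any initial part of this run. Keep the points chosen before time $T$, together with at most $d+1$ points that determine the SEB. The resulting set has $O(\log T)$ points and obeys the same lower bound for all $2\le t\le T$, with a constant independent of $T$.

## 4. Summary

The $O(1/t)$ rate for the center does not extend from finite to compact sets. It fails already for three discs and a point in $\mathbb R^3$. The rate $o(1/\sqrt t)$ does hold on every compact set, and for $d\ge3$ no prescribed faster rate holds on all of them.

If the error is to be large at every step, its best possible scale is $t^{-1/2}(\log t)^{-1/p_d}$, up to an arbitrarily small change in the logarithmic exponent. We have shown that $p_3=2$ and

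$$\tfrac14d^2-O(d)\le p_d\le\tfrac12d^2.$$

We have not determined $p_d$ for $d\ge4$, and our bounds differ asymptotically by a factor of two.
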